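# Convergence and Avoidance of Coupled Strict Saddles by Randomized Modified Multiplicative Updates for NMF

Claude

*Autonomous unpublished manuscript*

**Abstract**—Takahashi, Katayama and Takeuchi gave a condition under which every limit point of a modified multiplicative update for nonnegative matrix factorization (NMF) is stationary. Such a point may be a saddle. We strengthen their conclusion when the error function is analytic and the auxiliary functions have continuous positive second derivatives. For positive data, this includes all eight updates covered by their theorem. If each entry is skipped with an arbitrarily small positive probability, then from every initial point the sequence converges almost surely. Unless the limit is reached in finitely many steps, it is not a strict saddle whose Hessian satisfies a connectivity condition. A small random damping removes the finite-step exception for almost every initial point. No generic data, strict complementarity or isolated saddles are assumed. For I-divergence with positive data, inner dimension at least two and a small lower bound, the connectivity condition holds at every strict saddle.

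## 1. Introduction

NMF approximates a nonnegative matrix by a product of two smaller nonnegative matrices. Its best-known algorithms are the multiplicative updates of Lee and Seung [1], which Yang and Oja [2] extended to eleven error functions. Gillis and Glineur [3] keep these updates well-defined by raising every entry to at least $\epsilon>0$. Takahashi, Katayama and Takeuchi [4] found a condition under which the modified sequence is bounded and has only stationary limit points. Eight of the eleven updates meet it. Conclusions of the same type appear in [5–7]. Convergence of the whole sequence can be obtained by the Łojasiewicz method [8], as Leplat [9] did for a related update. None of these results separates saddles from minima.

Saddles are usually excluded by choosing the initial point at random and applying a stable manifold theorem [10]. Panageas et al. [11] did this for Euclidean NMF, using a different, small-step multiplicative algorithm and assuming that its iterates converge. Two obstacles arise for the modified update. Its maximum operation can map an open set into a set of measure zero. Also, an entry can lie on the bound with zero partial derivative, so the strict complementarity behind the analysis of [12] may fail. (See [13] for this issue in sparse optimization.) The work closest to ours in spirit is that of Chen, Li and Lu [14]. They use random coordinates and step sizes to avoid strict saddles of unconstrained problems, under nondegeneracy assumptions.

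In this paper, we add a smoothness assumption to the condition of [4] and let the update skip entries at random. We prove that the sequence converges almost surely, and that it does not tend to a *coupled* strict saddle unless it lands on one exactly. Coupling is a connectivity property of the Hessian, for which we give simple criteria. The convergence statement is an adaptation of the standard method. The main contribution is the saddle avoidance, which holds from every initial point and allows degenerate bounds, singular Hessians and continua of saddles.

## 2. NMF and Modified Multiplicative Updates

Let $X\in\mathbb R_+^{m\times n}$ have no zero row or column. We collect the entries of $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$ in a vector $z=(z_a)\in\mathbb R^N$, where $N=(m+n)r$, and write $Y=WH$. For an error function $D$ and $\epsilon>0$, the problem is

$$\text{minimize } D(z)\quad\text{subject to } z\in F_\epsilon=[\epsilon,\infty)^N. \tag{1}$$

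Functions $u_a(\tau,z)$ on $\mathbb R_{++}\times\mathbb R_{++}^N$ are called auxiliary functions if

$$D(z')\le D(z)+\sum_a\big(u_a(z'_a,z)-u_a(z_a,z)\big) \tag{2}$$

whenever the positive vectors $z,z'$ differ only in $W$ or only in $H$. Let $f_a(z)$ minimize $u_a(\cdot,z)$. The modified update replaces $z_a$ by $\max(\epsilon,f_a(z))$, first for all entries of $W$ and then for all entries of $H$.

The eight error functions covered by [4] have the form $D=\sum_{ij}d(X_{ij},Y_{ij})$. For seven of them, $\partial d/\partial y=d_+-d_-$ as in Table 1, and the rule for $z_a=W_{ik}$ is

$$f_a=W_{ik}\left(\frac{P_a^-}{P_a^+}\right)^{1/(s_+-s_-)},\qquad P_a^\pm=\sum_jd_\pm(X_{ij},Y_{ij})H_{kj}. \tag{3}$$

**Table 1:** Error functions, parametrized as in [2, 4]. Here $\omega(y)=\alpha(\alpha-1)y^{\alpha-2}+\beta(1-\beta)y^{\beta-2}$.

| Error function | $d_+(x,y)$ | $d_-(x,y)$ | $(s_+,s_-)$ |
|---|---|---|---|
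| Euclidean distance | $2y$ | $2x$ | $(2,1)$ |
| I-divergence | $1$ | $x/y$ | $(1,0)$ |
| Itakura-Saito divergence | $1/y$ | $x/y^2$ | $(1,-1)$ |
| $\alpha$-divergence, $\alpha>0$ | $1/\alpha$ | $(x/y)^\alpha/\alpha$ | $(1,1-\alpha)$ |
| $\alpha$-divergence, $\alpha<0$ | $-(x/y)^\alpha/\alpha$ | $-1/\alpha$ | $(1-\alpha,1)$ |
| $\beta$-divergence | $y^\beta$ | $xy^{\beta-1}$ | $(\max(1,\beta+1),\min(1,\beta))$ |
| Log-Quad cost | $2y+1$ | $2x+x/y$ | $(2,0)$ |
| $\alpha\beta$-Bregman, $\alpha\ge1$, $0<\beta<1$ | $y\,\omega(y)$ | $x\,\omega(y)$ | $(\alpha,\beta-1)$ |

The eighth is the dual I-divergence $d=y\ln(y/x)-y+x$, which is also the case $\alpha=0$. Its rule is

$$f_a=W_{ik}\exp\left(\frac{\sum_jH_{kj}\ln(X_{ij}/Y_{ij})}{\sum_jH_{kj}}\right).$$

The rules for $H$ are obtained by transposition.

## 3. Global Convergence of Randomized Update Rules

Let $\pi$ be a probability distribution on $\Lambda=\{0\}\cup[1/2,1]$ with $\pi(\{0\})<1$. In each iteration, draw $\lambda_1,\dots,\lambda_N$ from $\pi$, independently of each other and of the past. Then apply

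$$z_a\leftarrow\max\big(\epsilon,\ (1-\lambda_a)z_a+\lambda_af_a(z)\big), \tag{4}$$

first simultaneously to the entries of $W$ and then simultaneously to those of $H$. The resulting sequence is denoted by $z^{(l)}$. An entry with $\lambda_a=0$ is skipped. When $\pi$ is the point mass at $1$, (4) is exactly the update of [4].

Define the residual

$$\rho(z)=\big\|\min(z-\epsilon\mathbf 1,\nabla D(z))\big\|,$$

where the minimum is entrywise. A point of $F_\epsilon$ is *stationary*, that is, satisfies the Karush-Kuhn-Tucker conditions for (1), if and only if $\rho(z)=0$.

The entries in $I(z)=\{a:z_a>\epsilon\}$ are called *free*. A stationary point is a *strict saddle* if the principal submatrix of $\nabla^2D(z)$ on $I(z)$ has a negative eigenvalue. Otherwise it satisfies the *weak second-order condition*, which is necessary for a local minimum. (The condition stated in [11] also includes one-sided directions.)

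Two distinct entries $a,b$ are *adjacent* at $z$ if $\partial_a\partial_bD(z)\ne0$. We call $z$ *coupled* if the free entries form a connected graph and every other entry is adjacent to a free one.

We use two assumptions. The first follows from Assumptions 1–4 of [4], and the second is additional.

**Assumption 1** The functions $u_a$ satisfy (2) and $\partial_\tau u_a(z_a,z)=\partial_aD(z)$, and have minimizers $f_a(z)>0$. For each $\epsilon>0$ there are $c_a>0$ and $\nu_a<1$ with $f_a(z)\le c_az_a^{\nu_a}$ on $F_\epsilon$.

**Assumption 2** $D$ is real analytic on $\mathbb R_{++}^N$. Each $u_a$ is twice continuously differentiable, and $\partial_\tau^2u_a>0$.

Our main result is as follows.

**Theorem 1** Let Assumptions 1 and 2 hold, and let $\epsilon>0$.

(a) For every $z^{(0)}\in F_\epsilon$, almost surely $\sum_l\|z^{(l+1)}-z^{(l)}\|<\infty$, and the limit $z^\infty$ is a stationary point of (1).

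(b) Suppose that $\pi(\{0\})>0$. For every $z^{(0)}\in F_\epsilon$, almost surely either $z^{(l)}=z^\infty$ for some finite $l$, or $z^\infty$ is not a coupled strict saddle.

(c) Suppose in addition that the restriction of $\pi$ to $[1/2,1]$ has a density. For Lebesgue-almost every $z^{(0)}\in F_\epsilon$, almost surely $z^\infty$ is not a coupled strict saddle.

The proof is given in Section 4. In both (b) and (c), $\pi$ may be concentrated arbitrarily close to $1$, apart from an arbitrarily small mass at $0$. An exception is necessary in (b), because a stationary initial point never moves.

We now apply the theorem to the updates of Section 2. The auxiliary functions below follow the construction of [2].

**Proposition 1** All eight updates satisfy Assumptions 1 and 2 if $X$ is positive. For Euclidean distance, zero entries are also allowed.

**Proof** Analyticity of $D$ is clear. Put $\ell_s(t)=(t^s-1)/s$ and $\ell_0(t)=\ln t$. For the rules (3), let

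$$u_a(\tau,z)=z_a\big(P_a^+\ell_{s_+}(\tau/z_a)-P_a^-\ell_{s_-}(\tau/z_a)\big).$$

Each $d_+$ is a nonnegative combination of powers $y^{s-1}$ with $s\le s_+$, and each $d_-$ is one with $s\ge s_-$. The integral of $y^{s-1}$ from $Y_{ij}$ to $Y'_{ij}$ is $Y_{ij}^s\ell_s(Y'_{ij}/Y_{ij})$. When only $W$ changes, $Y'_{ij}/Y_{ij}$ is the mean of the ratios $W'_{ik}/W_{ik}$ with weights $W_{ik}H_{kj}/Y_{ij}$. Since $\ell_s$ is nondecreasing in $s$, $\ell_{s_+}$ is convex and $\ell_{s_-}$ is concave, Jensen's inequality gives (2).

Differentiation gives the tangency condition and the minimizer (3). It also gives $\partial_\tau^2u_a>0$, because $s_-\le1\le s_+$ and $s_-<s_+$. Finally, $d_-/d_+$ is a positive power of $x/y$, and $Y_{ij}\ge\epsilon W_{ik}$. This gives the bound on $f_a$.

For the dual I-divergence, take

$$u_a=\sum_j\frac{W_{ik}H_{kj}}{Y_{ij}}\,d\Big(X_{ij},\frac{Y_{ij}\tau}{W_{ik}}\Big).$$

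Convexity of $d$ gives (2). Differentiation gives tangency, the stated rule and $\partial_\tau^2u_a=\sum_jH_{kj}/\tau>0$. Moreover, $f_a\le\max_{ij}X_{ij}/\epsilon$. □

Write $d'_{ij}$ and $d''_{ij}$ for the derivatives of $d$ in $y$ at $(X_{ij},Y_{ij})$. We always have $d''_{ij}>0$ for Euclidean distance. For positive $X$, the same is true for the I-, dual I- and $\alpha$-divergences, the $\beta$-divergence with $0\le\beta\le1$, and the Log-Quad cost.

**Proposition 2** A strict saddle of $D=\sum_{ij}d(X_{ij},Y_{ij})$ is coupled in each of the following cases.

1. All $d''_{ij}$ are nonzero, and at least three columns of $W$ and three rows of $H$ contain a free entry.
2. All $d''_{ij}$ are positive, and at least two columns of $W$ and two rows of $H$ contain a free entry.
3. $D$ is the I-divergence, $r\ge2$, and
$$\min_{ij}X_{ij}>(r-1)\,\epsilon^2\max(m,n)^2. \tag{5}$$

**Proof** The second derivative of $D$ in a direction $(\dot W,\dot H)$ is

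$$\sum_{ij}d''_{ij}(\dot WH+W\dot H)_{ij}^2+2\sum_{ij}d'_{ij}(\dot W\dot H)_{ij}. \tag{6}$$

In particular,

$$\frac{\partial^2D}{\partial W_{ik}\partial H_{k'j}}=d''_{ij}W_{ik'}H_{kj}+\delta_{kk'}d'_{ij},\qquad
\frac{\partial^2D}{\partial W_{ik}\partial W_{ik'}}=\sum_jd''_{ij}H_{kj}H_{k'j}.$$

So in all three cases, $W_{ik}$ and $H_{k'j}$ are adjacent whenever $k\ne k'$. In Case 1, any two entries of one factor therefore have a common free neighbor in the other factor, which proves the claim.

In Cases 2 and 3, choose a connected component $\mathcal C$ of the free entries on which the Hessian has a negative eigenvalue. By (6), $\mathcal C$ contains a pair $W_{ik},H_{kj}$ with the same $k$. Hence every entry with inner index $k'\ne k$ is adjacent to $\mathcal C$.

It suffices to show that every entry is in $\mathcal C$ or adjacent to it. Suppose that $W_{i'k}$ is neither; the case of $H$ is symmetric. For $k'\ne k$, the entries $W_{i'k'}$ and $H_{k'j'}$, for all $j'$, are adjacent to both $\mathcal C$ and $W_{i'k}$. None of them can be free, so they all equal $\epsilon$. This is impossible in Case 2.

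In Case 3, it gives $Y_{i'j}=W_{i'k}H_{kj}+(r-1)\epsilon^2$. Stationarity in $W_{i'k'}$ gives $\sum_{j'}X_{i'j'}/Y_{i'j'}\le n$. Therefore

$$\frac{\partial^2D}{\partial W_{i'k}\partial H_{kj}}=1-\frac{(r-1)\epsilon^2X_{i'j}}{Y_{i'j}^2}\ge1-\frac{(r-1)\epsilon^2n^2}{X_{i'j}}>0,$$

so $W_{i'k}$ is adjacent to $\mathcal C$, a contradiction. □

**Corollary 1** Let $r\ge2$, and let $\pi$ be as in Theorem 1(c). For almost every initial point, the following statements hold almost surely.

1. For I-divergence and any $X$ satisfying (5), the limit satisfies the weak second-order condition.
2. For Euclidean distance, the limit satisfies the weak second-order condition provided that two columns of $W$ and two rows of $H$ contain a free entry. If all its entries are free, it is a global minimizer of (1).

For $\pi$ as in Theorem 1(b), they hold almost surely from every initial point unless the limit is reached in finitely many steps.

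**Proof** Combine Theorem 1 with the two propositions. For global optimality, use the known fact that a point where the unconstrained function $\|X-WH\|_F^2$ has zero gradient and positive semidefinite Hessian is a global minimizer; see [15, Theorem 4.3]. □

**Example** Theorem 1(b) is false for the update of [4]. Take Euclidean distance, $r=2$ and a positive nonsingular $X$ of order at least three. Start from $W=(w,w)$ and $H=(h,h)^T$, where $w,h$ are positive and $h$ is not a singular vector of $X$. Without the bound, the update is the power iteration

$$w\leftarrow \frac{Xh}{2\|h\|^2},\qquad h\leftarrow\frac{X^Tw}{2\|w\|^2}.$$

The direction of $h$ tends geometrically to the positive leading singular vector and never reaches it. The ratio of successive norms of $h$ tends geometrically to $1$. Thus the sequence has a positive limit, and the bound is never used if $\epsilon$ is small.

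Let $(\xi,\eta)$ be a second singular pair of $X$, with singular value $\sigma_2>0$. At the limit, (6) equals $-8\sigma_2$ for $\dot W=(\xi,-\xi)$ and $\dot H=(\eta,-\eta)^T$. So the limit is a strict saddle, and it is coupled by Proposition 2.

## 4. Proof of Theorem 1

We establish four properties in turn.

1. (Monotonicity) The sequence stays in a compact set, and $D$ decreases at a rate controlled by $\rho^2$.
2. (Convergence) The sequence has finite length.
3. (Instability) Near a coupled strict saddle, the expectation of $\rho^2$ grows.
4. (Avoidance) This growth is incompatible with convergence to the saddle.

The letters $c,C$ denote positive constants that may change from line to line. An iteration is called *full* if no $\lambda_a$ is zero. This event has a fixed positive probability.

### 4.1. Monotonicity

By the implicit function theorem, $f_a$ is continuous. Integrating $\partial_\tau^2u_a$ from $z_a$ to $f_a$ gives $f_a-z_a=-\gamma_a(z)\partial_aD(z)$, where

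$$\gamma_a(z)=\left(\int_0^1\partial_\tau^2u_a\big(z_a+t(f_a-z_a),z\big)\,dt\right)^{-1}$$

is positive and continuous. Hence (4) reads

$$z_a\leftarrow z_a-\min\big(z_a-\epsilon,\ \lambda_a\gamma_a(z)\partial_aD(z)\big). \tag{7}$$

Moving an entry onto the bound can decrease $D$ by much more than $\rho^2$. To account for this, define $\hat z$ by $\hat z_a=\epsilon$ if $z_a-\epsilon<\partial_aD(z)$, and $\hat z_a=z_a$ otherwise. Then $\|\hat z-z\|\le\rho(z)$. Put $\hat D(z)=D(\hat z)$.

**Lemma 1** For all large $B$, the box $K=[\epsilon,B]^N$ is invariant. Every iteration $z\mapsto z'$ in $K$ satisfies

$$D(z)-D(z')\ge c\|z'-z\|^2, \tag{8}$$

$$\|z'-z\|+\rho(z')\le C\rho(z),\qquad |\hat D(z')-\hat D(z)|\le C\rho(z)^2. \tag{9}$$

Every full iteration also satisfies

$$\|z'-z\|\ge c\rho(z),\qquad \|\nabla_{I(z')}D(z')\|\le C\rho(z). \tag{10}$$

**Proof** By Assumption 1, $f_a\le B$ on $K$ when $B$ is large, which gives invariance. The new value of an entry lies between $z_a$ and $f_a$, and $\partial_\tau^2u_a\ge c$ on $[\epsilon,B]\times K$. So $u_a$ decreases by at least $c(z'_a-z_a)^2$, and (2) gives (8).

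For $y\ge0$ and $t$ in a compact subset of $(0,\infty)$, the quantities $|\min(y,tg)|$ and $|\min(y,g)|$ are within constant factors of each other. Moreover, $\min(z-\epsilon\mathbf 1,\nabla D(z))$ is Lipschitz on $K$. Applying these facts to the two halves of (7) gives the first inequalities in (9) and (10).

If an entry is free after a full iteration, the second argument attained the minimum in (7). Its partial derivative was therefore $O(\rho(z))$ when it was updated, and it remains so at $z'$. This completes (10).

Finally, $z'$, $\hat z$ and $\hat z'$ all lie within $C\rho(z)$ of $z$. Fix a large constant $C'$. If $\partial_aD(z)>C'\rho(z)$, then $z_a-\epsilon\le\rho(z)$ and $\hat z_a=\hat z'_a=\epsilon$. Every other entry has $|\partial_aD(z)|\le C'\rho(z)$. Taylor expansion at $z$ gives the second inequality in (9). □

Fix such a box containing $z^{(0)}$. Neighborhoods below are open relative to $K$.

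### 4.2. Convergence

The Łojasiewicz inequality [16] states that a function $\phi$ analytic near $x^*$ satisfies $|\phi(x)-\phi(x^*)|^\theta\le C\|\nabla\phi(x)\|$ near $x^*$, for some $\theta\in[1/2,1)$. Let $z^*\in K$ be stationary. Apply the inequality to each of the finitely many restrictions of $D$ obtained by fixing some of the entries with $z_a^*=\epsilon$. For $z\in K$ near $z^*$, we get

$$|D(z)-D(z^*)|^\theta\le C\|\nabla_{I(z)}D(z)\|. \tag{11}$$

Thus $D$ is locally constant on the compact set of stationary points in $K$, and takes finitely many values there.

**Proof of Theorem 1(a)** By (8) and (10), $\mathbb E\sum_l\rho(z^{(l)})^2<\infty$. Almost surely, then, all limit points are stationary, and $D(z^{(l)})$ decreases to one of the finitely many stationary values.

Fix such a value $D^*$. By compactness and (9)–(11), the stationary points with this value have a neighborhood $U$ such that every full iteration from $z\in U$ satisfies $|D(z')-D^*|^\theta\le C\rho(z)$, with common $\theta$ and $C$.

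Let $z\in U$ with $e=D(z)-D^*>0$. Put $e'=D(z')-D^*$ and $\varphi(t)=\max(t,0)^{1-\theta}$. Consider a full iteration. If $e'\ge e/2$, then $e^\theta\le C\rho(z)$, so

$$\varphi(e)-\varphi(e')\ge ce^{-\theta}\rho(z)^2\ge c\rho(z).$$

If $e'<e/2$, then $\varphi(e)-\varphi(e')\ge ce^{1-\theta}\ge c\sqrt e$. No iteration increases $\varphi$. Hence

$$\mathbb E[\varphi(e)-\varphi(e')]\ge c\min(\rho(z),\sqrt e).$$

It follows that the sum of $\min(\rho,\sqrt e)$ over all iterates in $U$ with $e>0$ has finite expectation.

On the event $D(z^{(l)})\to D^*$, almost surely the iterates eventually stay in $U$. By (8) and (9), each step then has length at most $C\min(\rho,\sqrt e)$. So the total length is almost surely finite. □

### 4.3. Instability

From now on, let $\pi(\{0\})>0$. Fix a coupled strict saddle $z^*\in K$, and put $A=\nabla^2D(z^*)$, $I=I(z^*)$ and $\gamma_a=\gamma_a(z^*)$.

We first describe the update at the scale of the residual. Let $\zeta^s\to z^*$ be any sequence of nonstationary points of $K$, and put $\rho_s=\rho(\zeta^s)$. After passing to a subsequence,

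$$\frac{\zeta^s-\epsilon\mathbf 1}{\rho_s}\to y\in[0,\infty]^N,\qquad
\frac{\nabla D(\zeta^s)}{\rho_s}\to g\in[-1,\infty]^N,\qquad
\frac{\hat\zeta^s-\zeta^s}{\rho_s}\to\hat v.$$

We have $\|\min(y,g)\|=1$, so $y_a$ and $g_a$ are never both infinite. Let $Z=\{a:g_a=\infty\}$, and let $V$ be its complement. Since $y_a=\infty$ for $a\in I$, we have $I\subset V$.

Define the *limit process* $v^{(l)}$ by $v^{(0)}=0$ and

$$v_a\leftarrow v_a-\min\big(y_a+v_a,\ \lambda_a\gamma_a(g+Av)_a\big), \tag{12}$$

applied in the same order as (4), with $0\cdot\infty=0$. Put

$$\bar\rho(v)=\|\min(y+v,g+Av)\|,\qquad q(v)=\sum_{a\in V}g_av_a+\tfrac12v^TAv.$$

Let $\zeta^{s,l}$ be the $l$th iterate of (4) from $\zeta^s$, driven by the same random numbers. For every outcome and every fixed $l$, induction using (7) and Taylor expansion gives

$$\frac{\zeta^{s,l}-\zeta^s}{\rho_s}\to v^{(l)},\qquad \frac{\rho(\zeta^{s,l})}{\rho_s}\to\bar\rho(v^{(l)}). \tag{13}$$

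Once an entry $a\in Z$ has received a nonzero $\lambda_a$, it stays at $v_a=-y_a$. Say that $Z$ is *settled* when this has happened to all its entries. If $Z$ is settled at time $l$, then $\zeta^{s,l}$ and $\hat\zeta^s$ both equal $\epsilon$ on $Z$ for large $s$. The linear terms belonging to $Z$ then cancel in the Taylor expansions at $\zeta^s$, and

$$\frac{D(\zeta^{s,l})-\hat D(\zeta^s)}{\rho_s^2}\to q(v^{(l)})-q(\hat v). \tag{14}$$

For $a\in V$ we have $\partial_aD(z^*)=0$, so $1/\gamma_a=\partial_\tau^2u_a(z_a^*,z^*)$. Expanding (2) at $z^*$ gives $\delta^TA\delta\le\sum_a\delta_a^2/\gamma_a$ for every $\delta$ supported on $V$ and on one factor. A move (12) of an entry $a\in V$ satisfies $\delta_a\partial_aq\le-\delta_a^2/\gamma_a$. Hence any iteration $v\mapsto v'$ that leaves $v_Z$ unchanged satisfies

$$q(v)-q(v')\ge c\|v'-v\|^2. \tag{15}$$

The next lemma is where coupling is used. Its invariant subspace argument is of a kind familiar from random matrix products [17].

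**Lemma 2** For every $R>0$ there is an $l$ such that, with positive probability, $Z$ is settled at time $l$ and $q(v^{(l)})<-R(1+\|v^{(l)}\|)$.

**Proof** Fix a nonzero $\lambda^*$ in the support of $\pi$. We use only *single moves*, in which one $\lambda_a$ equals $\lambda^*$ and the others vanish. These choices lie in the support of $\pi^{\otimes N}$, and (12) is continuous in $v$ and $\lambda\in\Lambda^N$. So it suffices to find one finite sequence of single moves with the required result.

*Step 1: making the gradient on $I$ nonzero.* Write $G=(g+Av)_I$. If $G=0$ initially, then $\min(y_a,g_a)\ne0$ for some $a\notin I$. A single move changes this entry. Since $a$ is adjacent to $I$, it makes $G\ne0$.

*Step 2: making it grow.* A single move of $a\in I$ is unconstrained, and acts on $G$ by the linear map

$$M_aG=G-\lambda^*\gamma_aG_aA_{Ia},$$

where $A_{Ia}$ is the $a$th column of $A_{II}$. Let $\mathcal L$ be the span of all vectors obtainable from our nonzero $G$ by finite products of these maps. It is invariant under every $M_a$. If some vector of $\mathcal L$ has nonzero $a$th coordinate, then $A_{Ia}\in\mathcal L$. This column is nonzero at every free neighbor of $a$. By connectivity, $\mathcal L$ contains the range of $A_{II}$.

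A *sweep* consists of one single move for each $a\in I$, in a fixed order. Let $S$ be its action on $G$. The displacement in a sweep is linear in $G$ and vanishes only for $G=0$, so its norm lies between $c\|G\|$ and $C\|G\|$. By the argument for (15), a sweep decreases any quadratic function with Hessian $A_{II}$ and current gradient $G$ by at least $c\|G\|^2$.

Apply this to $Q_I(x)=\frac12x^TA_{II}x$, starting from an $x$ with $Q_I(x)<0$. Since $|Q_I(x)|\le C\|A_{II}x\|^2$ for all $x$, the value $-Q_I$ grows geometrically under sweeps. So does $\|S^tA_{II}x\|$. Thus $\mathcal L$ is not contained in the linear subspace

$$\mathcal L_0=\Big\{G:\ \sup_{L\ge1}\frac{E_L(G)}{L}<\infty\Big\},\qquad E_L(G)=\sum_{t<L}\|S^tG\|^2.$$

We can therefore reach some $G\notin\mathcal L_0$.

*Step 3: lowering $q$.* After $L$ further sweeps,

$$q(v)\le C-cE_L(G),\qquad \|v\|\le C+C\sqrt{LE_L(G)}.$$

Hence $q(v)/(1+\|v\|)\to-\infty$ along a subsequence. Finally, move each entry of $Z$ once. This shifts $v$ by a vector of norm at most $1$, and changes $q$ by at most $C(1+\|v\|)$. □

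Lemma 2 uses a favorable sequence of moves. We now show that growth persists on average when all moves are allowed, including those that hit the bounds.

**Lemma 3** $\mathbb E\,\bar\rho(v^{(l)})^2\to\infty$ as $l\to\infty$.

**Proof** Suppose that $Z$ is settled. Let $J=\{a\in V:y_a<\infty\}$. Define $x\in\mathbb R^V$ by $x_a=v_a+y_a$ on $J$ and $x_a=v_a$ elsewhere. The constraints become $x_J\ge0$, and

$$q=Q(x)+b^Tx+\text{const},\qquad Q(x)=\tfrac12x^TA_{VV}x,$$

for a fixed vector $b$. We claim the following inequality, which is related to the error bounds of Luo and Tseng [18]:

$$-Q(x)\le C(\bar\rho^2+1). \tag{16}$$

Let $P=\{a\in J:x_a<\partial_aq\}$ and $T=V\setminus P$. Obtain $\tilde x$ from $x$ by setting its entries in $P$ to zero. Then $\|x-\tilde x\|\le\bar\rho$ and $\|\nabla_Tq\|\le\bar\rho$, so $\|A_{TT}\tilde x_T\|\le C(\bar\rho+1)$. Using the pseudoinverses of the finitely many possible matrices $A_{TT}$, we obtain $|Q(\tilde x)|\le C(\bar\rho+1)^2$. Also,

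$$Q(x)-Q(\tilde x)=\sum_{a\in P}(\partial_aq-b_a)x_a-Q(x-\tilde x)\ge-C(\bar\rho+\bar\rho^2),$$

because $x_a\partial_aq\ge0$ on $P$. This proves (16).

By (15), an iteration $x\mapsto x'$ satisfies

$$Q(x)-Q(x')\ge c\|x'-x\|^2-\|b\|\,\|x'-x\|\ge\tfrac c2\|x'-x\|^2-C.$$

A full iteration has $\|x'-x\|\ge c\bar\rho$, by the proof of (10). Together with (16), this gives constants $c_1,C_1>0$ such that

$$\mathbb E[-Q(x')]\ge(1+c_1)(-Q(x))-C_1 \tag{17}$$

for every feasible $x$.

Since $q-Q$ is affine, Lemma 2 shows that, at some fixed time and with positive probability, $Z$ is settled and $-Q(x)\ge1+C_1/c_1$. On this event, (17) makes the conditional expectation of $-Q$ tend to infinity. The lemma follows from (16). □

We return to the update (4). Let $\mathbb P_z$ and $\mathbb E_z$ refer to the sequence started at $z$.

**Lemma 4**

1. There are a neighborhood $U_0$ of $z^*$ and an integer $L_0$ such that each nonstationary $z\in U_0$ has some $L(z)\in\{1,\dots,L_0\}$ with
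$$\mathbb E_z\,\rho(z^{(L(z))})^2\ge4\rho(z)^2.$$
2. For each $M>0$ there are a neighborhood $U_1$ of $z^*$, an integer $L_1$ and $p_1>0$ such that each nonstationary $z\in U_1$ satisfies
$$\mathbb P_z\big(D(z^{(L_1)})<\hat D(z)-M\rho(z)^2\big)\ge p_1.$$

**Proof** If the first statement fails, there are nonstationary points $\zeta^s\to z^*$ with $\mathbb E\,\rho(\zeta^{s,l})^2<4\rho_s^2$ for $1\le l\le s$. By (13) and Fatou's lemma, an associated limit process has $\mathbb E\,\bar\rho(v^{(l)})^2\le4$ for all $l$. This contradicts Lemma 3.

If the second fails, there are nonstationary points $\zeta^s\to z^*$ with

$$\mathbb P\big(D(\zeta^{s,s})<\hat D(\zeta^s)-M\rho_s^2\big)<1/s.$$

Since $D$ is nonincreasing, the same holds for $\zeta^{s,l}$ when $l\le s$. Take $R>M+|q(\hat v)|$ and the corresponding $l$ from Lemma 2. On the event of that lemma, (14) gives $D(\zeta^{s,l})<\hat D(\zeta^s)-M\rho_s^2$ for all large $s$. Fatou's lemma again gives a contradiction. □

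### 4.4. Avoidance

Growth of a second moment does not by itself prevent almost sure convergence to zero. The proof below also uses the fact that a sequence converging to $z^*$ can never pass below the level $D(z^*)$.

**Proof of Theorem 1(b)** Keep $z^*$ as above, and put $\hat e(z)=\hat D(z)-D(z^*)$. Take $U_0,L_0$ from Lemma 4, and let $L(z)$ be the least admissible value, which is measurable. By (9), there is $C_0\ge1$ such that any point $z'$ reached from $z$ in at most $L_0$ iterations satisfies

$$\rho(z')^2\le C_0\rho(z)^2,\qquad |\hat e(z')-\hat e(z)|\le C_0\rho(z)^2. \tag{18}$$

Set $M=2C_0$, and take $U_1,L_1,p_1$ from Lemma 4. Choose a neighborhood $U\subset U_0\cap U_1$ of $z^*$ in which all stationary points have the value $D(z^*)$.

Let $\mathcal E$ be the event that no iterate is stationary and the sequence converges to a stationary point in $U$. On $\mathcal E$, we have $D(z^{(l)})\ge D(z^*)$ for all $l$, and $\hat e(z^{(l)})\to0$. We show that $\mathbb P(\mathcal E)=0$.

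Suppose that $z^{(l)}\in U$ is nonstationary and $\hat e(z^{(l)})\le M\rho(z^{(l)})^2$. By Lemma 4, $D$ later falls below $D(z^*)$ with conditional probability at least $p_1$. So the conditional probability of $\mathcal E$, given the first $l$ iterations, is at most $1-p_1$. By Lévy's zero-one law, this conditional probability tends to $1$ almost surely on $\mathcal E$. Hence, almost surely on $\mathcal E$, the sequence eventually stays in

$$\mathcal G=\{z\in U:\ 0<M\rho(z)^2<\hat e(z)\}.$$

By the Markov property, it remains to show that a sequence started in $\mathcal G$ has probability zero of staying there with $\hat e\to0$.

Observe such a sequence at the times $l_0=0$ and $l_{t+1}=l_t+L(z^{(l_t)})$, up to the first index $\sigma$ with $z^{(l_\sigma)}\notin\mathcal G$. Put

$$\hat e_t=\hat e(z^{(l_t)}),\qquad \psi_t=\rho(z^{(l_t)})^2/\hat e_t.$$

For $t<\sigma$, we have $\psi_t<1/M$, and (18) gives

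$$\tfrac12\le1-C_0\psi_t\le\frac{\hat e_{t+1}}{\hat e_t}\le\tfrac32,\qquad \psi_{t+1}\le2C_0\psi_t\le1. \tag{19}$$

By Lemma 4 and (19), the conditional expectation of $\psi_{t+1}$ is at least $\frac83\psi_t\ge2\psi_t$. Summing the expected increments, we obtain for every $T$

$$\mathbb E\sum_{t<\min(T,\sigma)}\psi_t\le\mathbb E\,\psi_{\min(T,\sigma)}\le1.$$

So $\sum_t\psi_t<\infty$ almost surely on $\{\sigma=\infty\}$. On that event, (19) gives

$$\inf_t\hat e_t\ge\hat e_0\prod_t(1-C_0\psi_t)>0.$$

This proves $\mathbb P(\mathcal E)=0$.

Countably many such neighborhoods $U$ cover the coupled strict saddles in $K$. If some iterate is stationary, the sequence is constant from then on by (9). Statement (b) follows. □

**Proof of Theorem 1(c)** By (b), it suffices to show that almost surely no iterate is a strict saddle. For $I\subset\{1,\dots,N\}$, let $F^I=\{z\in F_\epsilon:I(z)=I\}$, equipped with $|I|$-dimensional Lebesgue measure. Call a distribution on $F_\epsilon$ *regular* if its restriction to each $F^I$ is absolutely continuous.

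Each half $z\mapsto z'$ of an iteration preserves regularity. To see this, fix $I,I',P$ and a null set $\mathcal N\subset F^{I'}$. Consider the event that $z\in F^I$, that $z'\in\mathcal N$, and that $P$ is the set of entries of the current factor with $\lambda_a\partial_aD(z)\ne0$. Entries outside $P$ do not move, so $I'\setminus P=I\setminus P$. The new entries in $I'\cap P$ equal $z_a-\lambda_a\gamma_a(z)\partial_aD(z)$, and these expressions have a joint density conditionally on $z$ and $P$.

By Fubini's theorem, the section of $\mathcal N$ over $z_{I\setminus P}$ is null for almost every value of $z_{I\setminus P}$. If the distribution of $z$ is regular, the event therefore has probability zero, as required.

If $F^I$ contains a strict saddle, then some $\partial_aD$ with $a\in I$ is not identically zero on $F^I$. This function is analytic, so its zero set is null, and that set contains all strict saddles in $F^I$. A regular distribution thus gives probability zero to the strict saddles.

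Now draw $z^{(0)}$ from a positive density on $F_\epsilon$. Every iterate has a regular distribution, so almost surely none is a strict saddle. Fubini's theorem gives the same conclusion for almost every fixed $z^{(0)}$. □

## 5. Conclusion

Under the condition of [4] and an additional smoothness assumption, the modified multiplicative update converges almost surely when entries are skipped at random. It does not tend to a coupled strict saddle unless it reaches one exactly. Random damping removes this exception for almost every initial point. For positive data the result applies to all eight updates covered by [4], and for I-divergence with $r\ge2$ it concerns every strict saddle once (5) holds. We have not treated uncoupled saddles or the three remaining updates of [2], and the weak second-order condition does not in general imply local minimality.
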